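# The Minimax Regret of Linear Bandits over Low-Rank Clusters: A Parity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of stochastic linear bandits whose arm set in $\mathbb R^d$ is a union of $K$ clusters, each a linear image of the $l$-dimensional $\ell_p$ ball. Let $q$ be the dual exponent and $m=l^{\min\{1,2/q\}}$. For overlapping clusters ($K\ge d$), the regret under the worst placement of the clusters is
$$\widetilde\Theta\Big(\sqrt{dT\big(\sqrt m+|\sin(\pi q/2)|\,m\big)}+\sqrt{lmT}\Big).$$
Thus the exponent of the rank in the first term halves exactly when $q$ is an even integer. For independent clusters ($d\ge Kl$), parity plays no role. The first term becomes $\sqrt{KT\max\{l,\,m\sqrt l,\,l^{3-q}\}}$, with transitions at $q=3/2$, $2$ and $4$. At $q=1$ this shows that the $\widetilde O(l\sqrt{KT})$ bound of Yang, Xie and Lian is optimal for general rank-$l$ clusters. For every $q>1$ the coefficient of $\sqrt{KT}$ is polynomially smaller, and it is attained with $O(l)$ amortized operations per round.

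## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector from an arm set and observes a noisy linear reward. Optimistic algorithms obtain regret $\widetilde O(d\sqrt T)$ on every arm set in $\mathbb R^d$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). When $d$ is large, both this regret and the quadratic cost of an update are obstacles, so one looks for structure in the arms.

Yang, Xie and Lian (2026b) split the arms into $K$ clusters of rank at most $l$. Their Coordinate Basis Linear Bandit (CBL) runs an exact regression inside each cluster. It has regret $\widetilde O(l\sqrt{KT})$ and update cost $O(l^2)$. Sharing observations across clusters by phased elimination gives $\widetilde O(\sqrt{dlT})$, which is better when $Kl>d$. Both bounds pay for learning a good arm in every competitive cluster. Yet the learner needs a good arm in only one cluster. For the others it needs a single number, the best reward that they offer. How much low-rank clusters help therefore depends on how much regret it takes to learn that number.

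We answer this question for $\ell_p$ clusters, a family that includes cubes and ellipsoids, with an algorithm called Cluster Value Elimination (CVE) and matching lower bounds. Our contributions are these.

- **A Parity Law for Overlapping Clusters.** The optimal coefficient of $\sqrt{dT}$ is $l^{\min\{1/2,1/q\}}$ unless $q$ is an even integer, when it drops to $l^{1/(2q)}$. Theorem 1 is uniform in $q$, so it also describes the crossover near each even integer.
- **A Phase Diagram for Independent Clusters.** Theorem 2 gives the optimal coefficient of $\sqrt{KT}$ for every $q$. Its exponent is continuous in $q$, so the parity effect is caused by overlap.

| $q$ | $1$ | $3/2$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|
| Overlapping: coefficient of $\sqrt{dT}$ | $l^{1/2}$ | $l^{1/2}$ | $l^{1/4}$ | $l^{1/3}$ | $l^{1/8}$ | $l^{1/5}$ | $l^{1/12}$ |
| Independent: coefficient of $\sqrt{KT}$ | $l$ | $l^{3/4}$ | $l^{3/4}$ | $l^{7/12}$ | $l^{1/2}$ | $l^{1/2}$ | $l^{1/2}$ |

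## 2 Related Work

**Linear Bandits and Low-Rank Structure.** A single Euclidean ball has minimax regret of order $l\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025). Bubeck et al. (2018) study single $\ell_p$ balls with adversarial losses. Wagenmaker et al. (2021) sharpen elimination bounds using Gaussian widths, and Hamidi and Bayati (2020) analyze optimism on direct sums of subspaces. Sketching lowers the update cost when the data have a light spectral tail (Kuzborskij et al., 2019). Yang et al. (2026a, 2026b) use clusters to remove that condition.

**Value and Norm Estimation.** The closest work is by Maiti, Xu and Jamieson (2026). They find a near-best arm in a union of orthogonal Euclidean balls by estimating the value of each ball and then learning only one. CVE follows this plan. Kong et al. (2020) and the preprint *Optimal-Value Estimation in Linear Bandits* (2026), which includes a result for the cube, also study value estimation. These results count samples, whereas we charge each sample its regret.

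The contrast between even and non-even exponents in non-adaptive norm estimation is due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). We show that a bandit learner escapes it on independent clusters and cannot escape it on overlapping ones.

**Techniques.** We use multilevel Monte Carlo (Giles, 2008) and successive elimination (Even-Dar et al., 2006). The quantity $m$ is the order of the dimension of almost Euclidean sections of $\ell_q^l$ (Figiel et al., 1977). Hiding an oscillating perturbation of a Gaussian in an unknown direction is an idea from Diakonikolas et al. (2017) and Bruna et al. (2021).

## 3 Problem Setting

### 3.1 Notation and Definition

Throughout, $l\le d$, $q\in[1,\infty)$, $1/p+1/q=1$, and $B_p^l$ is the unit $\ell_p$ ball. We write $x^{\langle a\rangle}=\operatorname{sgn}(x)|x|^a$, coordinatewise for vectors. Put
$$m=l^{\min\{1,2/q\}},\qquad \delta=|\sin(\pi q/2)|,\qquad \Gamma=\max\{l,\ m\sqrt l,\ l^{3-q}\}.$$
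Let $h$ be a positive even integer nearest to $q$, so $|q-h|\le\delta$.

Let $\Lambda=C_0\log(2dKT)$ for a sufficiently large constant $C_0$. The symbols $\lesssim$, $\asymp$ and $O$ hide constants that depend on $q$ but not on $C_0$. In Theorem 1 they depend only on an upper bound for $q$. A tilde also hides powers of $\Lambda$.

### 3.2 Stochastic Linear Bandits over Clusters

The learner knows $T$ and matrices $U_1,\dots,U_K\in\mathbb R^{d\times l}$. The arm set is $\mathcal A=\bigcup_k U_kB_p^l$. Playing $x_t\in\mathcal A$ yields $\langle x_t,\theta\rangle+\eta_t$. The *value* of cluster $k$ is its best mean reward, $v_k=\|U_k^\top\theta\|_q$.

**Assumption 1.** Given the past and $x_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian.

**Assumption 2.** $v^*:=\max_kv_k\le1$.

The minimax regret under the worst placement of the clusters is
$$\mathcal R=\sup_{U_1,\dots,U_K}\ \inf_{\text{policy}}\ \sup_{\theta,\ \text{noise}}\ \mathbb E\sum_{t=1}^T\big(v^*-\langle x_t,\theta\rangle\big).$$

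### 3.3 Decomposing the Value

For $q>1$ and $u,z\in\mathbb R^l$, define
$$F(u)=\frac{\|u\|_q^q}{q},\qquad \Phi(u,z)=\langle z,u\rangle-\frac{\|z\|_p^p}{p},\qquad D(u,z)=F(u)-\Phi(u,z).$$
These are sums of coordinate terms, written $\Phi_i$ and $D_i$. If $z=\bar u^{\langle q-1\rangle}$, then
$$0\le D_i=(q-1)\int_{\bar u_i}^{u_i}(u_i-y)|y|^{q-2}dy\le(u_i-\bar u_i)\big(u_i^{\langle q-1\rangle}-z_i\big)\asymp\big(u_i^{\langle q/2\rangle}-z_i^{\langle p/2\rangle}\big)^2. \tag{1}$$
The last step uses the elementary estimate $|x^{\langle a\rangle}-y^{\langle a\rangle}|\asymp|x-y|(|x|+|y|)^{a-1}$ for $a>0$.

The term $\Phi$ is affine in $u$, so it can be measured by playing the direction $z$. The remainder $D$ controls the regret of that play. Savings come from estimating $D$ to an accuracy much finer than its size.

## 4 Algorithm

### 4.1 Limitations of Existing Approaches

**CBL (Yang et al., 2026b).** A cluster is scored by the largest upper confidence bound among its arms. The analysis bounds the error of this score by the same confidence width that bounds the regret inside the cluster. It therefore charges as much for evaluating a cluster as for learning it.

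**Phased Elimination (Lattimore and Szepesvári, 2020, Chapter 22).** On a finite set $\mathcal A'$ spanning $d'$ dimensions, this method has regret $\widetilde O(\sqrt{d'T\log|\mathcal A'|})$. A $1/T$-net of each ball in the $\ell_p$ norm has at most $(3T)^l$ points. Hence
$$\mathcal R=\widetilde O\big(\sqrt{\min\{d,Kl\}\,lT}\big). \tag{2}$$
This method estimates every surviving arm, although only the maximum over each cluster is needed.

### 4.2 Cluster Value Elimination

Let $q>1$. CVE keeps an active set $S$ containing a best cluster, an accuracy $\varepsilon$ and a scale $\rho$, such that
$$\varepsilon\le\rho\le1,\qquad \rho-4\varepsilon\le v_k\le v^*\le\rho\quad(k\in S). \tag{3}$$
Put $u_k=U_k^\top\theta/\rho$, so $\|u_k\|_q\le1$, and put $\gamma=\varepsilon/(\rho\Lambda^2)$. Evaluations occur only when $\varepsilon\ge T^{-1/2}$. We omit $k$ when the cluster is fixed.

**Lemma 1.** *Assume (3) and let $k\in S$.*

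*(i) The arm $U_kz/\|z\|_p$, taken to be $0$ if $z=0$, has gap $\lesssim\varepsilon+\rho\min\{1,D(u,z)\}$.*

*(ii) There is a constant $c>0$ such that $|\hat F-F(u)|\le c\varepsilon/\rho$ implies $|\rho(q\hat F)_+^{1/q}-v_k|\le\varepsilon/2$.*

*Proof.* Every gap is at most $2\rho$. If $\|u\|_q<1/2$, then $\rho<8\varepsilon$. This gives (i), and (ii) follows from $|x^{1/q}-y^{1/q}|\le|x-y|^{1/q}$.

Suppose $\|u\|_q\ge1/2$. Then (ii) follows from $|x^{1/q}-y^{1/q}|\le|x-y|\,y^{1/q-1}$. If $\|z\|_p\le2^{-q}/(2q)$, then $D\ge2^{-q}/(2q)$ and (i) holds. Otherwise, divide Young's inequality $\|u\|_q\|z\|_p-\langle z,u\rangle\le D$ by $\|z\|_p$. ∎

**Probes.** A *probe* of $(k,z)$ plays the arm of Lemma 1 for $\lceil2\Lambda\max\{1,\|z\|_p^2\}/\rho^2\rceil$ rounds and multiplies the average reward by $\|z\|_p/\rho$. It returns $\langle z,u_k\rangle+\xi$, where $\xi$ is conditionally sub-Gaussian with variance proxy $1/(2\Lambda)$. For a batch of probes and coefficients $c_s$ fixed before the batch,
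$$\mathbb E\Big(\sum_sc_s\xi_s\Big)^2\le\|c\|_2^2,\qquad \mathbb P\Big(\Big|\sum_sc_s\xi_s\Big|>\|c\|_2\Big)\le2e^{-\Lambda}, \tag{4}$$
conditionally on the past.

We also take medians of $\lceil4\Lambda\rceil$ trials, each successful with conditional probability at least $0.9$. Such a median fails with probability at most $e^{-\Lambda}$. The analysis uses polynomially many events of probability $1-O(e^{-\Lambda})$. Their failure adds $O(1)$ to the expected regret, so we assume that they all hold.

The *cost* of a probe is $\min\{1,D(u_k,z)\}$. All our probes have $\|z\|_p\lesssim1$. An evaluation routine has *price* $P$ if it estimates every $F(u_k)$, $k\in S$, within $O(\Lambda^{3/2}\gamma)$ using $\widetilde O(P/\gamma^2)$ probes of total cost $\widetilde O(P/\gamma)$. By Lemma 1 and the choice of $C_0$, it then finds each $v_k$ within $\varepsilon/2$, with regret
$$\widetilde O\big(\rho^{-2}(\varepsilon P/\gamma^2+\rho P/\gamma)\big)=\widetilde O(P/\varepsilon). \tag{5}$$

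**Pilots.** Call $\bar u$ a *pilot* if each $\bar u_i$ lies between $0$ and $u_i$. Given $|\hat u_i-u_i|\le\sigma_i$, we *shrink* $\hat u_i$ to the point of $[\hat u_i-\sigma_i,\hat u_i+\sigma_i]$ nearest to zero. The result is a pilot with $|\bar u_i-u_i|\le2\sigma_i$.

**Shared Evaluation.** We need a standard design fact (Fedorov, 1972). For compact $\mathcal Y\subset\mathbb R^d$ and an integer $n\ge d$, choose $y_1,\dots,y_{2n}\in\mathcal Y$ maximizing the determinant of $V=\sum_s y_sy_s^\top$ on the span of $\mathcal Y$. Some $y_s$ has $\|y_s\|^2_{V^{-1}}\le d/(2n)$. Exchanging it for $y\in\mathcal Y$ shows that $(1-\|y_s\|_{V^{-1}}^2)(1+\|y\|_{V^{-1}}^2)\le1$. Therefore
$$\|y\|_{V^{-1}}^2\le d/n\qquad(y\in\mathcal Y). \tag{6}$$
The routine Design$(\mathcal Y,n)$ probes these points and returns the least-squares estimate of $\theta/\rho$.

> **Algorithm 1: Shared Evaluation**
>
> 1. Let $N=\lceil d(\sqrt m+\delta m)/\gamma\rceil$ and $\sigma^2=d/N$. Run Design$(\bigcup_{k\in S}U_kB_p^l,N)$. Shrink the estimates of the $u_k$ with radius $\sigma$ to get pilots $\bar u_k$. Put $z_k=\bar u_k^{\langle q-1\rangle}$.
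> 2. Run Design$(\{U_kz_k:k\in S\},\lceil d/\gamma^2\rceil)$ to get estimates $\hat\Phi_k$ of $\Phi(u_k,z_k)$.
> 3. If $\delta>1/\Lambda$, put $\hat D_k=0$. Otherwise run the design of step 1 another $h$ times. For each cluster this gives estimates $\hat u^1,\dots,\hat u^h$. Form
> $$\hat D=\frac1h\sum_{i=1}^l\Big(\prod_{s=1}^h\hat u_i^s-\bar u_i^{\,h-1}\sum_{s=1}^h\hat u_i^s+(h-1)\bar u_i^{\,h}\Big),$$
> and let $\hat D_k$ be the median of $\lceil4\Lambda\rceil$ such trials.
> 4. Return $\hat F_k=\hat\Phi_k+\hat D_k$.

**Lemma 2.** *If $q\ge2$ or $\delta\le1/\Lambda$, Algorithm 1 has price $d(\sqrt m+\delta m)$.*

*Proof.* By (4) and (6), step 1 has coordinate errors at most $\sigma$, and step 2 has errors at most $\gamma$. Also $\sigma^2(\sqrt m+\delta m)\le\gamma$.

*Away from even integers.* Suppose $\delta>1/\Lambda$, so $q\ge2$. By (1) and Hölder's inequality,
$$D\lesssim\sigma^2\sum_i|u_i|^{q-2}\le m\sigma^2\le\Lambda\gamma.$$
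So $\hat D_k=0$ is accurate enough.

*Near an even integer: bias.* Suppose $\delta\le1/\Lambda$. The $\ell_q$ and $\ell_h$ norms on $\mathbb R^l$ are then equivalent up to constants, as are their duals, and $l^{2/h}\asymp m$. Let $D'$ be the sum of the integrals in (1) with $h$ in place of $q$. As above, $D'\lesssim m\sigma^2$.

For $(\gamma/l)^2\le|y|\le1$, the ratio of the two integrands is $1+O(\delta\Lambda)$. Since $q\ge3/2$, the remaining range contributes $O(\gamma/l)$ per coordinate. Thus
$$|D-D'|\lesssim\delta\Lambda m\sigma^2+\gamma\lesssim\Lambda\gamma,\qquad D\lesssim m\sigma^2+\gamma.$$

*Near an even integer: variance.* Write $\zeta^s=\hat u^s-u$. Expanding the product gives
$$h(\hat D-D')=\sum_s\langle u^{h-1}-\bar u^{h-1},\zeta^s\rangle+\sum_{I\subseteq\{1,\dots,h\},\,|I|\ge2}\ \sum_iu_i^{h-|I|}\prod_{s\in I}\zeta_i^s.$$
Let $\Sigma=U_k^\top V^{-1}U_k$. By (6), $x^\top\Sigma x\le\sigma^2\|x\|_p^2$. Cauchy–Schwarz and duality then give $\|\Sigma e_i\|_q\le\sigma^2$.

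By (4), $\langle x,\zeta^s\rangle$ has conditional second moment at most $x^\top\Sigma x$. Hölder's inequality gives $\|u^{h-1}-\bar u^{h-1}\|_p\lesssim\sigma l^{1/h}$. So each linear term has second moment $\lesssim m\sigma^4\le\gamma^2$.

Consider a term with $|I|=j\ge2$. Replace its vectors $\zeta^s$ by independent $\mathcal N(0,\Sigma)$ vectors, starting with the last batch. The term is linear in each vector, so no replacement decreases its second moment. By Hölder's inequality, that moment is at most
$$\sum_{i,i'}|u_iu_{i'}|^{h-j}|\Sigma_{ii'}|^j\le l^{j/h}\|u\|_h^{2(h-j)}\max_i\|\Sigma e_i\|_h^j\lesssim(\sqrt m\,\sigma^2)^j\le\gamma^2.$$
By Markov's inequality, each trial is within $O(\gamma)$ of $D'$ with probability at least $0.9$.

*Price.* Steps 1 and 3 use $\widetilde O(N)$ probes. Step 2 uses $O(d/\gamma^2)$ probes, each of cost $\lesssim m\sigma^2+\gamma\lesssim\gamma\sqrt m$. ∎

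**Local Measurement.** The routine Measure$(\bar u,I,b,N)$ works inside one cluster. It takes a pilot, a coordinate set with $|I|\le b\le l$, and a budget $N\ge l$.

- If $q\ge2$, probe each $e_i$, $i\in I$, $\lceil N/b\rceil$ times. Let $\hat u_i$ be the average and put $\sigma_i=\sqrt{b/N}$.
- If $q<2$, put
$$g=\min\{1,l^2/N\},\qquad\lambda=\sqrt{g/b},\qquad a_i=|\bar u_i|^{q/2}+\lambda,\qquad A_i=\lambda a_i^{1-2/q}.$$
Let $n$ be the power of two in $(N/g,2N/g]$. Let $H$ consist of $|I|$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$. For $s\le n$, probe $z^s=\bar u^{\langle q-1\rangle}+\sum_{i\in I}H_{si}A_ie_i$ and obtain $y_s$. Put $\hat u_i=(nA_i)^{-1}\sum_sH_{si}y_s$ and $\sigma_i=A_i^{-1}\sqrt{g/N}$.

In both cases $\sigma_i$ is nondecreasing in $b$. Orthogonality and (4) give, for each predetermined $c$ that we use,
$$\Big|\sum_{i\in I}c_i(\hat u_i-u_i)\Big|\le\Big(\sum_{i\in I}c_i^2\sigma_i^2\Big)^{1/2}. \tag{7}$$
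The routine returns $\hat u$, its shrunken version $\bar u'$, and $z'=(\bar u')^{\langle q-1\rangle}$, all on $I$. Define
$$G(\bar u)=\|u^{\langle q/2\rangle}-\bar u^{\langle q/2\rangle}\|_2^2\le1,\qquad B_i(b)=\frac lN\,|u_i|^{(q-2)_+}\Big(\frac bl\Big)^{\min\{1,q-1\}},$$
with the convention $0^0=1$.

**Lemma 3.** *If $G(\bar u)\lesssim lm/N$, Measure uses $O(N+N^2/l^2)$ probes of total cost $O(N)$. For every pilot $\bar u$ and every $i\in I$,*
$$\sigma_i\big|u_i^{\langle q-1\rangle}-z_i'\big|\lesssim B_i(b). \tag{8}$$
*Consequently $D_i(u_i,z_i')\lesssim B_i(b)$, and $G(\bar u')\lesssim lm/N$ when $|I|=b=l$.*

*Proof.* For $q\ge2$ there are at most $2N$ probes, and the left side of (8) is $\lesssim\sigma_i^2|u_i|^{q-2}=B_i(b)$.

Let $q<2$. Both $|\bar u_i|^{q-1}$ and $A_i$ are at most $a_i^{2/p}$. So, for $i\in I$,
$$\big|(z_i^s)^{\langle p/2\rangle}-\bar u_i^{\langle q/2\rangle}\big|\lesssim A_ia_i^{1-2/p}=\lambda.$$
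Hence $\|z^s\|_p\lesssim1$, and (1) gives $D(u,z^s)\lesssim G(\bar u)+b\lambda^2\lesssim g$. Since $n\le2N/g$, the first claim follows.

The left side of (8) is $\lesssim\min\{\sigma_i^2|u_i|^{q-2},\sigma_i^q\}$, and $\sigma_i^2=(b/N)a_i^{4/q-2}$. If $|u_i|^{q/2}\ge\lambda$, the first entry is $\lesssim b/N\le B_i(b)$. Otherwise the second is
$$\lesssim(b/N)^{q/2}\lambda^{2-q}\le b^{q-1}l^{2-q}/N=B_i(b).$$
The consequences follow from (1) and $\sum_i|u_i|^{(q-2)_+}\le m$. ∎

The routine Pilot$(N)$ starts from $\bar u=0$. It applies Measure to all coordinates with budgets $l,2l,4l,\dots$, updating the pilot each time, and stops after the first budget that is at least $N$. By Lemma 3 it ends with $G(\bar u)\lesssim lm/N$, using $O(N+N^2/l^2)$ probes of total cost $O(N)$.

**Separate Evaluation.** Inside one cluster, we estimate the remainder by measuring fewer and fewer coordinates with increasing accuracy.

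> **Algorithm 2: Separate Evaluation** (for each $k\in S$, return the median of $\lceil4\Lambda\rceil$ trials)
>
> 1. Put $N=\Gamma/\gamma$, $\bar u=\mathrm{Pilot}(N)$, $J=\lceil\log_2l\rceil$, $b_j=\lceil l/2^j\rceil$ and $I_0=\{1,\dots,l\}$.
> 2. For $j=0,\dots,J$, run Measure$(\bar u,I_j,b_j,N)$ twice. Let $z^j$ be the output $z'$ of the first run and $\hat u^j$ the output $\hat u$ of the second. Form $I_{j+1}$ by pairing up $I_j$ and keeping a uniformly random member of each pair. Keep an unpaired element with probability $1/2$.
> 3. Estimate $\Phi(u,z^0)$ by $\hat\Phi$, using $\lceil\gamma^{-2}\rceil$ probes of $z^0$.
> 4. Output $\hat F=\hat\Phi+\sum_{j=1}^J2^j\sum_{i\in I_j}\big[\Phi_i(\hat u_i^j,z_i^j)-\Phi_i(\hat u_i^j,z_i^{j-1})\big]$.

**Lemma 4.** *Algorithm 2 has price $K\Gamma$.*

*Proof.* We have $|I_j|\le b_j$, $\mathbb P(i\in I_j)=2^{-j}$ and $2^j\le3l/b_j$. Let $Q_j^2=4^j\sum_{i\in I_j}B_i(b_j)^2$, which is random only through the pairing coins. Then
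$$\mathbb EQ_j^2\le\frac{3l^2}{N^2}\Big(\frac{b_j}l\Big)^{\min\{1,2q-3\}}\sum_i|u_i|^{2(q-2)_+}\le\frac{3\Gamma^2}{N^2}=3\gamma^2.$$
For $q\ge2$, the last inequality uses $\sum_i|u_i|^{2q-4}\le\max\{1,m^2/l\}$. For $q<2$, it uses $l^3(b_j/l)^{2q-3}\le\max\{l^3,l^{6-2q}\}$.

Replacing $\hat\Phi$ by $\Phi(u,z^0)$ changes $\hat F$ by at most $\gamma$. Replacing $\hat u^j$ by $u$ changes it by $O(Q_j+Q_{j-1})$, by (7), (8) and the monotonicity of $\sigma_i$ in $b$. Write $D_i^j=D_i(u_i,z_i^j)$. After these replacements, $F(u)-\hat F$ equals
$$\sum_{j<J}2^j\Big(\sum_{i\in I_j}D_i^j-2\sum_{i\in I_{j+1}}D_i^j\Big)+2^J\sum_{i\in I_J}D_i^J.$$
The last term is $O(Q_J)$ because $|I_J|\le1$. Given the past, the $j$th term of the first sum is a Rademacher sum whose coefficients have Euclidean norm $O(Q_j)$. It is $O(\sqrt\Lambda\,Q_j)$ with probability at least $1-2e^{-\Lambda}$.

The total error is therefore $\lesssim\gamma+\sqrt\Lambda\sum_jQ_j$. By Markov's inequality, $\sum_jQ_j\le20(J+1)\gamma$ with probability at least $0.9$, independently across trials. So the median has error $O(\Lambda^{3/2}\gamma)$.

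Each cluster uses $\widetilde O(N+N^2/l^2+\gamma^{-2})$ probes, of total cost $\widetilde O(N+\gamma^{-2}lm/N)$. The claim follows from $\Gamma\le l^2$ and $lm\le\Gamma^2$. ∎

**Elimination and Commitment.** Either evaluation routine can be used in the main algorithm.

> **Algorithm 3: Cluster Value Elimination**, with an evaluation routine of price $P$
>
> 1. Start with all clusters active, $\rho=1$ and $\varepsilon=1/4$.
> 2. While $\varepsilon>\sqrt{P/T}$, evaluate the active clusters and put $\hat v_k=\rho(q\hat F_k)_+^{1/q}$ and $\hat v=\max_{k\in S}\hat v_k$. Keep the clusters with $\hat v_k\ge\hat v-\varepsilon$. Set $\rho\leftarrow\min\{\rho,\hat v+\varepsilon/2\}$, then halve $\varepsilon$.
> 3. In any one active cluster, compute $\bar u=\mathrm{Pilot}(l+\rho\sqrt{lmT})$. Play the arm of Lemma 1 with $z=\bar u^{\langle q-1\rangle}$ until round $T$.

## 5 Theoretical Results

### 5.1 Regret Analysis

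**Theorem 1 (overlapping clusters).** *Fix $\bar q<\infty$. Uniformly over $q\in[1,\bar q]$, $K\ge d$ and $T\ge dl^2$,*
$$\mathcal R=\widetilde\Theta\Big(\sqrt{dT\big(\sqrt m+|\sin(\pi q/2)|\,m\big)}+\sqrt{lmT}\Big).$$

**Theorem 2 (independent clusters).** *Fix $q\in[1,\infty)$. For $d\ge Kl$ and $T\ge Kl^3$,*
$$\mathcal R=\widetilde\Theta\big(\sqrt{K\Gamma T}+\sqrt{lmT}\big),\qquad
\Gamma=\begin{cases}l^{3-q},&1\le q\le3/2,\\ l^{3/2},&3/2\le q\le2,\\ l^{1/2+2/q},&2\le q\le4,\\ l,&q\ge4.\end{cases}$$

*In both theorems, the upper bound holds for all $K$, $T$ and $d\ge l$.*

At $q=1$, the lower bound also applies to the finite set of cube vertices, since that set contains an optimal arm. So the regret bound of CBL is optimal up to logarithms when only the number and rank of the clusters are specified.

Theorem 1 also shows how sensitive regret is to shape. Take $d=K=\lceil l^{3/2}\rceil$ and $T=dl^2$. For $q=2+1/\log^2l$, some matrices $U_k$ force regret $\widetilde\Omega(l^{5/4}\sqrt T)$. For $q=2$, the same matrices admit regret $\widetilde O(l\sqrt T)$. Yet each of the two arm sets lies in a $(1+o(1))$-dilate of the other.

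*Proof of the upper bounds.* Consider Algorithm 3 with either routine, so $P\ge l$. We may assume $T\ge16P$, since regret never exceeds $2T$.

Condition (3) holds initially. If it holds in a phase, all estimates are within $\varepsilon/2$. A best cluster then survives, every survivor has $v_k\ge\hat v-3\varepsilon/2$, and $v^*\le\hat v+\varepsilon/2$. So (3) holds in the next phase. Summing (5) over the phases gives $\widetilde O(\sqrt{PT})$.

In step 3 we have $\rho\ge\varepsilon\asymp\sqrt{P/T}$. With $N=l+\rho\sqrt{lmT}$, Lemmas 1 and 3 bound its regret by
$$\widetilde O\big(T\varepsilon+N/\rho+T\rho\,lm/N\big)=\widetilde O\big(\sqrt{PT}+\sqrt{lmT}\big).$$

Lemma 4 now gives Theorem 2 for $q>1$, and (2) covers $q=1$. Lemma 2 gives Theorem 1 when $q\ge2$ or $\delta\le1/\Lambda$. In those cases $q\in[3/2,\bar q]$, so all constants are uniform. In the remaining case $m=l$ and $\delta>1/\Lambda$, and (2) suffices. ∎

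### 5.2 Matching Lower Bounds

The noise is now standard Gaussian. Until step (v) below, $l$ is sufficiently large, and $o(\cdot)$ refers to $l\to\infty$.

**Three Blocks.** Our arm sets are unions of $M$ orthogonal copies of a *block*. A block is a symmetric subset of the Euclidean unit ball of $\mathbb R^r$, and $v(w)$ denotes its best reward under parameter $w$. Put $a=\sqrt m\,l^{-1/q}$.

1. The *ball* is $aB_p^l$, with $r=l$.
2. The *projected ball*, for $q>2$, is $A^\top B_p^l/(C\sqrt m)$, with $r=\lfloor m\rfloor$ and a suitable $A\in\mathbb R^{l\times r}$.
3. The *rotated family* is $\bigcup_{k\le l}aO_kB_p^l$, with $r=l$ and suitable orthogonal matrices $O_k$.

The first two blocks are single clusters. We require that, for some $W_0\asymp\sqrt m$ and $\xi\sim\mathcal N(0,I_r)$,
$$v(\xi)=W_0\big(1+O(r^{-1/2})\big)\quad\text{with probability at least }0.99. \tag{9}$$
For the ball, this is Chebyshev's inequality for $\sum_i|\xi_i|^q$, with $W_0=a(l\,\mathbb E|\xi_1|^q)^{1/q}$.

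For the projected ball, draw $A$ with standard Gaussian entries. Gaussian concentration and a $1/2$-net of size $5^r$ give $\|A\|_{2\to q}\le C\sqrt m$ with probability at least $1/2$. This puts the block in the unit ball. Also, $\|A\xi\|_q$ has the law of $\|\xi\|_2\|\xi'\|_q$ for an independent $\xi'\sim\mathcal N(0,I_l)$. So the estimate in (9) holds with probability $0.999$ over $(A,\xi)$. By Markov's inequality, some $A$ has both properties.

For the rotated family, we require
$$\sum_{k\le l}\|O_k^\top x\|_\infty^2\le16\log(10l)\qquad(\|x\|_2\le1). \tag{10}$$
For a unit vector $x$ and a Haar-distributed $O$, comparison with Gaussian moments gives $\mathbb E\exp(l\|O^\top x\|_\infty^2/4)\le\sqrt2\,l$. For independent $O_k$, the sum in (10) thus exceeds $4\log(10l)$ with probability at most $(\sqrt2/10)^l$. Take a union bound over a $1/2$-net of size $5^l$. The square root of the sum is a norm in $x$, so (10) follows.

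**Short Experiments.** Let $\beta=r/(\log l)^{2q}$. A *short experiment* draws $\xi$ from a prior, sets $w=\tau\xi$, and runs any adaptive policy on one block for $n$ rounds, where $n\tau^2\le\beta$. Its transcript includes the policy's internal randomness. A Gaussian prior has a Gaussian posterior, whose precision for $w$ is increased by $\sum_tx_tx_t^\top$.

**Lemma 5.** *If the prior is a centered Gaussian with covariance at most $I$, every short experiment satisfies $\mathbb E\big|\frac1n\sum_t\langle x_t,w\rangle\big|=o(\tau\sqrt m)$.*

*Proof.* Let $\bar w$ be the final posterior mean. The posterior covariance is always at most $\tau^2I$, so the expectation is at most $\mathbb Ev(\bar w)+\tau$. Each round moves the posterior mean by a martingale increment of second moment at most $\tau^4$. Hence $\mathbb E\|\bar w\|_2^2\le\beta\tau^2$.

If $r\le m$, the bound $v(\bar w)\le\|\bar w\|_2$ finishes the proof. Otherwise $q>2$, and the block is a union of at most $l$ rotations of $B_p^l$. Then
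$$v(\bar w)\le\|\bar w\|_2^{2/q}\big(\max_k\|O_k^\top\bar w\|_\infty\big)^{1-2/q}.$$
By Jensen's inequality, the maximum has mean at most $\mathbb E\max_k\|O_k^\top w\|_\infty\lesssim\tau\sqrt{\log l}$. Hölder's inequality gives $\mathbb Ev(\bar w)\lesssim\tau\beta^{1/q}\sqrt{\log l}=o(\tau\sqrt m)$. ∎

**Lemma 6.** *Let $\pi_0$ be a prior as in Lemma 5, and let $\pi_1$ satisfy $\mathbb E\|\xi\|_2^2\le3r$. Let $W\asymp\sqrt m$ and $l^{-1/2}\lesssim\kappa\le1$. Suppose that:*

*(a) $\pi_0(W/2\le v\le W)\ge0.99$ and $\pi_1(v\ge(1+\kappa)W)\ge0.99$;*

*(b) in every short experiment, the two transcript laws are within total variation $0.1$.*

*Then, for $T\ge Mrl^2$, the union of $M$ copies of the block forces regret $\widetilde\Omega(\sqrt{\kappa Mr\,mT})$.*

*Proof.* Take $n=\lfloor\kappa T/(2M)\rfloor$ and $\tau^2=\beta/n$. Condition the priors on their events in (a), and condition $\pi_1$ also on $\|\xi\|_2\le20\sqrt r$. This changes them by at most $0.01$ and $0.02$ in total variation. Since $\tau^2r=o(1)$, Assumption 2 holds.

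Under $\mathbb P_0$, all blocks independently use the conditioned $\pi_0$. Under $\mathbb P_j$, block $j$ uses the conditioned $\pi_1$ instead. Let $E_j$ be the event that block $j$ is played at least $n$ times. Regard the other blocks as internal randomness. The first $n$ plays in block $j$, padded with zeros if needed, form a short experiment whose transcript determines $E_j$. Thus $|\mathbb P_0(E_j)-\mathbb P_j(E_j)|\le0.13$.

If $\mathbb P_j(E_j)\le1/2$ for some $j$, the regret under $\mathbb P_j$ is at least $(T-n)\kappa\tau W/2$.

Otherwise $\mathbb P_0(E_j)\ge0.37$ for all $j$. By Lemma 5 and Markov's inequality, the $n$ plays have average mean reward at most $\tau W/4$ with $\mathbb P_0$-probability at least $0.9$. The optimum is at least $\tau W/2$. Summing over blocks, the regret under $\mathbb P_0$ is at least $0.27\,Mn\tau W/4$.

Both bounds are $\gtrsim\kappa T\tau W\asymp\sqrt{\kappa M\beta mT}$. ∎

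We now give two ways to raise the value of a block that a short experiment cannot detect.

**Lemma 7 (dilation).** *For $0\le\alpha=O(r^{-1/2})$, the priors $\mathcal N(0,I_r)$ and $\mathcal N(0,e^{2\alpha}I_r)$ satisfy (b).*

*Proof.* For $s\in[0,\alpha]$, write $w=\tau e^s\xi$ with $\xi$ standard Gaussian. The score of the transcript with respect to $s$ is the posterior mean of $\|\xi\|_2^2-r$. The posterior covariance of $\xi$ is $\Sigma=(I+\tau^2e^{2s}\sum_tx_tx_t^\top)^{-1}$.

The posterior variance of $\|\xi\|_2^2$ is at least $2\operatorname{tr}\Sigma^2\ge2r-4e^{2s}\beta$, and its prior variance is $2r$. By the law of total variance, the score has second moment at most $4e^{2s}\beta$. The probability of any transcript event therefore has derivative $O(\sqrt\beta)$ in $s$. Finally, $\alpha\sqrt\beta=o(1)$. ∎

Let $\varphi$ be the standard normal density and $\omega=\log l$. Define the *oscillating law* $\nu$ by the density
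$$\frac{1\pm\cos(\omega x)}{1\pm e^{-\omega^2/2}}\,\varphi(x),$$
with sign opposite to that of $\sin(\pi q/2)$. This density is at most $3\varphi$.

**Lemma 8 (oscillation).** *(i) For a constant $c>0$,*
$$\int|x|^qd\nu\ge\int|x|^q\varphi(x)\,dx+c\,\delta\,\omega^{-q-1}-O(1/l).$$

*(ii) In some orthonormal basis of $\mathbb R^l$, let $w_i=\tau s_i\xi_i$ with independent standard normal $\xi_i$. Suppose a policy always satisfies $\tau^2s_i^2\sum_tx_{t,i}^2\le1$ for $i\in I$. Then changing the law of every $\xi_i$, $i\in I$, to $\nu$ changes the transcript law by $o(1)$ in total variation.*

*Proof.* (i) Move the contour of $\int_0^\infty x^qe^{\mathrm i\omega x-x^2/2}dx$ to the segment $[0,\mathrm i\omega]$ followed by the ray $\mathrm i\omega+[0,\infty)$. Taking real parts gives
$$\int_0^\infty x^q\cos(\omega x)e^{-x^2/2}dx=-\sin\frac{\pi q}2\int_0^\omega y^qe^{-\omega y+y^2/2}dy+O\big(\omega^qe^{-\omega^2/2}\big).$$
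The range $y\le1/\omega$ shows that the last integral is $\gtrsim\omega^{-q-1}$.

(ii) Change one coordinate at a time, and reveal all the others. The likelihood ratio is then the posterior mean of $(1\pm\cos\omega\xi_i)/(1\pm e^{-\omega^2/2})$ under the Gaussian prior for $\xi_i$. That posterior is Gaussian with variance at least $1/2$. So the ratio is $1+O(e^{-\omega^2/4})$ for every transcript. The total change is $O(le^{-\omega^2/4})=o(1)$. ∎

*Proof of the lower bounds.* It suffices to obtain each term separately. Unused dimensions can be left empty, and unused clusters can be duplicates.

**(i) The term $\sqrt{lmT}$.** Use one ball with $n=T$ and $\tau^2=\beta/T$. Condition the standard Gaussian prior on (9). The optimum is $\asymp\tau\sqrt m=o(1)$. By Lemma 5, the regret is $\gtrsim T\tau\sqrt m=\widetilde\Omega(\sqrt{lmT})$.

**(ii) The terms $\sqrt{d\sqrt m\,T}$ and $\sqrt{Km\sqrt l\,T}$.** By (9), dilating the standard Gaussian by $e^{C'/\sqrt r}$, for a large constant $C'$, gives (a) with $\kappa=r^{-1/2}$. Lemma 7 gives (b). Lemma 6 then yields $\widetilde\Omega(\sqrt{M\sqrt r\,mT})$.

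For Theorem 2, take $M=K$ balls. For Theorem 1, take $M=\lfloor d/r\rfloor$ copies of the ball if $q\le2$, and of the projected ball if $q>2$. In both of these cases $r\asymp m$.

**(iii) The parity term $\sqrt{\delta\,dmT}$.** We may assume $\delta\omega^{-q-1}\ge(\log l)/\sqrt m$, since otherwise (ii) gives this term up to logarithms. Take $M=\lfloor d/l\rfloor$ rotated families. They use at most $d\le K$ clusters.

Let $\pi_0$ be standard Gaussian. Under $\pi_1$, choose $k$ uniformly and output $O_k\xi$ with $\xi\sim\nu^{\otimes l}$.

Each map $y\mapsto a\|O_k^\top y\|_q$ is 1-Lipschitz, with Gaussian mean at most the $W_0$ of the ball. Gaussian concentration and (9) give the first half of (a) with $W=W_0+O(\sqrt{\log l})$. Lemma 8(i) and Chebyshev's inequality give the second half with $\kappa\asymp\delta\omega^{-q-1}$.

For (b), let $E_k'$ be the event $\tau^2\sum_t\|O_k^\top x_t\|_\infty^2>1$. Apply Lemma 8(ii), in the basis $O_k$, to the policy stopped just before this sum would exceed $1$. It follows that the full transcript laws under $\pi_0$ and under the $k$th component of $\pi_1$ differ by at most $o(1)+\mathbb P_{\pi_0}(E_k')$. By (10),
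$$\frac1l\sum_k\mathbb P_{\pi_0}(E_k')\le\frac{16\beta\log(10l)}l=o(1).$$
Averaging over $k$ proves (b), and Lemma 6 gives $\widetilde\Omega(\sqrt{\delta\,dmT})$.

This step explains the role of overlap. Algorithm 2 detects oscillation by measuring a few coordinates very accurately. Inequality (10) prevents a learner from doing so in most of the $l$ bases at once.

**(iv) The term $\sqrt{Kl^{3-q}T}$ for $q<3/2$.** Take $M=K$ balls. Under $\pi_0$, let $\lceil l/2\rceil$ coordinates have standard deviation $1$ and the rest have standard deviation $s=l^{1/q-1}$. Obtain $\pi_1$ by giving the latter coordinates the law $\nu$, scaled by $s$.

Since $|x_{t,i}|\le a$, we have $\tau^2s^2\sum_tx_{t,i}^2\le\beta s^2a^2=\beta/l\le1$. So Lemma 8(ii) gives (b).

The mean of $\|\xi\|_q^q$ is $\asymp l$, and by Lemma 8(i) it increases by $\gtrsim l^{2-q}\omega^{-q-1}$. Its standard deviation is $O(\sqrt l)$ under both priors, which is negligible because $q<3/2$. So (a) holds with $\kappa\asymp l^{1-q}\omega^{-q-1}$, and Lemma 6 gives the claim.

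**(v) The remaining cases.** Let $\{\pm e_j:j\le d'\}\subseteq\mathcal A\subseteq B_2^{d'}$ and $T\ge d'$. Under $\theta=0$, some coordinate $j$ has $\mathbb E\sum_tx_{t,j}^2\le T/d'$. Put $\Delta=\frac12\sqrt{d'/T}$.

By Pinsker's inequality, the transcript laws under $\theta=\pm\Delta e_j$ are each within $1/4$ of the law under $\theta=0$. So their expectations of $T^{-1}\sum_tx_{t,j}$ differ by at most $1$. The two regrets therefore sum to at least $\Delta T=\frac12\sqrt{d'T}$.

For $q\ge2$, orthogonal balls with $d'=Kl$ give the term $\sqrt{KlT}$. For bounded $l$, rank-one clusters with $d'=\min\{d,K\}$ give both theorems. ∎

### 5.3 Computation Analysis

We count arithmetic operations, real powers and Hadamard entries at unit cost. As in CBL, an arm is handled through its cluster index and coordinates.

With Algorithm 2, forming a probe and updating its running sums takes $O(l)$ operations. Clusters are processed one at a time, and only two consecutive levels $j$ need to be stored. CVE therefore uses $O(l)$ amortized operations per round. It stores $O(l+K+\Lambda)$ numbers besides the description of the arm set. CBL uses $O(l^2)$ operations per update and stores $Kl^2$ regression statistics.

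Algorithm 1 solves design problems over a union of clusters. We make no efficiency claim for it.

## 6 Conclusion

We have found the minimax regret over $\ell_p$ clusters, up to logarithms, in the overlapping and the independent regimes. It is the cost of learning one cluster plus the cost of evaluating the others. For overlapping clusters, evaluation is polynomially cheaper than learning them all exactly at even dual exponents.

Some limitations remain. For $K<d<Kl$ both upper bounds apply, but we have not determined whether the smaller one is tight. The arm set is fixed and known. Our separations also need very large or continuous clusters, since polynomially many arms always admit regret $\widetilde O(\sqrt{dT})$.

## 7 Use of AI Tools

An AI system derived the results and wrote this paper. The proofs have not been formally verified.
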